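\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Rmax}{\mathbb{R}_{\max}}
\newcommand{\A}{\boldsymbol{A}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\fin}{\hfill$\diamond$}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ov}{ov}

\title{Sparsity in Max-Plus Algebra without the Lateness Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider sparse approximate solutions of a system of $m$ max-plus equations. The known guarantees for the $\ell_p$ error, $p<\infty$, require the lateness constraint, which forbids overshooting the right-hand side. We remove this constraint and determine the cost of doing so. Suppose that a vector with $k$ finite components undershoots by $\epsilon$ and overshoots by $\eta$ in the $\ell_p$ norm, and that at most $\omega$ columns overshoot any one row; $\omega=k$ is always admissible. In nearly linear time we find a vector with at most $\rho k$ finite components, undershoot at most $\epsilon$ and overshoot at most $(\rho\omega)^{1/p}\eta$, where $\rho=(1+o(1))\ln(m/\omega)$. The factor $\rho$ does not depend on the numerical data. We also prove that the overshoot bound is optimal, including its leading constant, even if dense solutions are allowed. This holds for all polylogarithmic $\omega$ unless $\mathrm{P}=\mathrm{NP}$, and for $\omega\le\exp((\ln m)^{\kappa})$, $\kappa<1$, unless NP has quasi-polynomial algorithms.
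\end{abstract}

\section{Introduction}
The max-plus equation $\A\boxplus\x=\bb$ models systems in which an event occurs as soon as the last of its prerequisites is complete \citep{CG79,But10}. In a production process, $\x$ holds the starting times of the machines and $\A\boxplus\x$ the completion times of the products. A component $x_j=-\infty$ represents an unused machine, so a vector with few finite components is called sparse.

\citet{TM19} introduced the problem of finding the sparsest $\x$ with $\ell_1$ error at most $\epsilon$. Their main approximation result is that a greedy algorithm attains the ratio
\begin{equation}\label{eq:old}
1+\ln\frac{m\Delta}{E_{\mathrm{last}}-\epsilon},
\end{equation}
where $m$ is the number of rows, $\Delta$ measures the range of the data, and $E_{\mathrm{last}}$ is the error before the last step. The result assumes the \emph{lateness constraint} $\A\boxplus\x\le\bb$. This constraint is natural when $\bb$ consists of hard deadlines. When $\bb$ consists of measurements, a single low value can exclude every sparse and accurate solution (Example~\ref{ex:outlier}). Tsiamis and Maragos asked whether the constraint can be dropped.

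This paper answers their question, with the following results.
\begin{enumerate}[i)]
\item We replace the lateness constraint by an arbitrary lateness budget $\eta\ge0$. Our algorithm meets the earliness budget exactly and has a data-independent sparsity ratio $\rho\le(1+o(1))\ln m$. It exceeds the lateness budget by a factor of at most $(\rho\omega)^{1/p}$, where $\omega$ bounds the number of columns of the comparison solution that are late on the same row. It runs in nearly linear time (Theorem~\ref{thm:main}).
\item As a consequence, we bound both the support and the two-sided error $\|\bb-\A\boxplus\x\|_p$ when no constraint is imposed (Corollary~\ref{cor:free}).
\item We prove a matching lower bound (Theorem~\ref{thm:hard}). In particular, for every fixed $\omega$, the approximation threshold for the error of $\ell_p$ max-plus regression is $(\omega\ln m)^{1/p}$, up to a factor $1+o(1)$.
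\end{enumerate}

Sections~\ref{sec:notation} and~\ref{sec:problem} fix the notation and the problem. Section~\ref{sec:alg} develops the algorithm, Section~\ref{sec:hard} presents the lower bound, and Section~\ref{sec:concl} concludes. Appendix~A states the earlier results that we use, and Appendix~B contains the proofs.

\subsection{Related Work}
\citet{TTM20} extended~\eqref{eq:old} to $\ell_p$ errors, again with the lateness constraint and a data-dependent ratio. Without the constraint, they treat the $\ell_\infty$ error by shifting a constrained solution. Unconstrained max-plus regression is studied by \citet{Hook17}. For finite $p$, passing through the $\ell_\infty$ norm loses a factor $m^{1/p}$ in the error, and we know of no better previous guarantee for sparse solutions.

With the lateness constraint, the problem is a form of non-metric $k$-median; see \citet{GMQ11} for this connection. \citet{LV92} and \citet{You00} obtained logarithmic size ratios while exceeding the cost budget, and \citet{CKNY08} obtained $O(\log m)$ without exceeding it. The best published ratio is $1+2\ln(m/k)$, due to \citet{You25}. His algorithm takes time $O(k\nu\log(m/k)\log\nu)$ on an instance with $\nu$ finite entries. In the special case $\eta=0$, Theorem~\ref{thm:main} has leading constant $1$ in place of $2$, and no factor $k$ in its running time. Our main subject is the case $\eta>0$, which these papers do not address.

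For Boolean data, the unconstrained problem contains red--blue set cover and its two-sided variant \citep{CDKM00,Mie08,CMV23}. These are known to be hard to approximate within almost polynomial factors. The idea of charging each set for all of its red elements, at a loss proportional to their frequency, appears in \citet{Pel07}. We apply it to columns with real coefficients, and Theorem~\ref{thm:hard} shows that its loss and the set cover loss necessarily multiply.

The algorithm builds on the greedy analysis of \citet{Wol82} and on the two steps of \citet{You25}: capping the costs and then repairing the worst rows. Young uses one cap, whereas we control many caps at once through a sum of truncated functions, a device from \citet{KMGG08}. Multiplicative prices for several budgets are used by \citet{AG12}, and threshold passes by \citet{BV14}. The covering rows in our lower bound follow \citet{Fei98} and \citet{Mos15}.

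\section{Notation and Background}\label{sec:notation}
Let $\Rmax=\mathbb{R}\cup\{-\infty\}$, $I=\{1,\dots,m\}$ with $m\ge2$, and $J=\{1,\dots,n\}$. For $\A\in\Rmax^{m\times n}$ and $\x\in\Rmax^n$, write
\[
[\A\boxplus\x]_i=\max_{j\in J}(A_{ij}+x_j),\qquad \supp(\x)=\{j\in J:x_j\ne-\infty\}.
\]
The \emph{principal solution} $\bar{\x}$ is given by
\begin{equation}\label{eq:principal}
\bar x_j=\min_{i\in I}(b_i-A_{ij}).
\end{equation}
Thus $\bar x_j$ is the largest coefficient with which column $j$ overshoots no row.

We put $t^+=\max(t,0)$, componentwise for vectors. A minimum over the empty set is $+\infty$. A decreasing set function $f$ is \emph{supermodular} if, for each $u$, the gain $f(U)-f(U\cup\{u\})$ does not increase when $U$ grows.

Throughout, $p\ge1$ is a fixed integer, all finite input numbers are rational, and $\nu$ is the number of finite entries of $\A$, which are given as a list. Running times count arithmetic operations and comparisons. All numbers that occur have polynomial bit length.

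\section{Problem Statement}\label{sec:problem}
We keep the usual nondegeneracy assumption.
\begin{assumption}\label{as:one}
The vector $\bb$ is finite, and no row or column of $\A$ consists only of $-\infty$.
\end{assumption}
Under this assumption $\bar{\x}$ is finite. Define the \emph{earliness} and the \emph{lateness} of $\x$ by
\[
E(\x)=\|(\bb-\A\boxplus\x)^+\|_p,\qquad L(\x)=\|(\A\boxplus\x-\bb)^+\|_p .
\]
They satisfy $\|\bb-\A\boxplus\x\|_p^p=E(\x)^p+L(\x)^p$. Given $\epsilon,\eta\ge0$, we study the problem
\begin{equation}\label{eq:problem}
\min_{\x\in\Rmax^n}|\supp(\x)|\quad\text{subject to}\quad E(\x)\le\epsilon,\quad L(\x)\le\eta .
\end{equation}
The problem of \citet{TM19} is the case $p=1$, $\eta=0$. The next example shows how restrictive that case can be.

\begin{example}\label{ex:outlier}
Let $p=1$ and $\bb=(-1,0,\dots,0)^\intercal$. Let $\A$ consist of one column of zeros and, for each row, one column that is $0$ in that row and $-\infty$ elsewhere. The first column alone, with coefficient $0$, has error $1$. Under the lateness constraint its coefficient is at most $-1$. Every row $i\ge2$ then either needs its own column or has error at least $1$. Hence the support size and the error add up to at least $m-1$.\fin
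\end{example}

When $\eta>0$, the difficulty of~\eqref{eq:problem} is governed by the following quantity.
\begin{definition}
The \textbf{overlap} of $\x$ is
\[
\ov(\x)=\max_{i\in I}\,|\{j\in J:A_{ij}+x_j>b_i\}|.
\]
For integers $1\le\omega\le k\le m$, a \textbf{$(k,\omega)$-solution} is a feasible point $\x$ of~\eqref{eq:problem} with $|\supp(\x)|\le k$ and $\ov(\x)\le\omega$.\fin
\end{definition}

\begin{remark}\label{rem:k}
Since $\ov(\x)\le|\supp(\x)|$, the choice $\omega=k$ imposes no condition on the overlap. The restriction $k\le m$ is also harmless. Keeping one maximizing column per row preserves $\A\boxplus\x$ and does not increase the overlap.
\end{remark}

\section{Approximate Solution with a Lateness Budget}\label{sec:alg}
Subsection~\ref{sub:reform} turns problem~\eqref{eq:problem} into a finite selection problem with two budgets. Subsection~\ref{sub:pot} replaces the error by a supermodular potential whose range is independent of the data. Subsection~\ref{sub:greedy} minimizes this potential greedily. Fix $1\le\omega\le k\le m$ and set
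\[
S=1+\Big\lfloor\log_2\frac m\omega\Big\rfloor,\qquad G=1+\ln\frac{mS}{\omega},\qquad \beta=\frac1{\lceil2\sqrt G\,\rceil}\le\frac12 .
\]
The approximation ratio will be
\begin{equation}\label{eq:rho}
\rho=(1+\beta)^4\,(G+\beta^{-1}+2)=\ln\frac m\omega+O\Big(\sqrt{1+\ln\frac m\omega}\,\Big),
\end{equation}
where the implied constant is absolute.

\subsection{Reformulation of Problem~\eqref{eq:problem}}\label{sub:reform}
Under the lateness constraint, every selected column can be given its principal coefficient. Without it, the coefficients have to be chosen too. A short list of candidates per column will suffice. Let
\[
g_j(\xi)=\sum_{i\in I}\big((A_{ij}+\xi-b_i)^+\big)^p .
\]
Put $Q=pmk/\beta$ and consider the grid $\Xi_j=\{\bar x_j+t\eta/Q:t=0,\dots,Q\}$. Call an integer $s\ge0$ \emph{admissible} if $(1+\beta)^s\beta/k\le(1+\beta)^2$, and let $\tau_s=(1+\beta)^s\beta\eta^p/k$.

For every $j\in J$ and every admissible $s$, take the largest $\xi\in\Xi_j$ with $g_j(\xi)\le\tau_s$. It exists because $g_j(\bar x_j)=0$. We call the resulting pairs $u=(j,\xi)$ \emph{atoms}, and give them the costs and weights
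\[
c_{iu}=\big((b_i-A_{ij}-\xi)^+\big)^p\in[0,+\infty],\qquad w_1(u)=\frac1k,\qquad w_2(u)=\frac{g_j(\xi)}{(1+\beta)^2\omega\eta^p}.
\]
If $\eta=0$, the atoms are the pairs $(j,\bar x_j)$ and we set $w_2=0$. In both cases all weights lie in $[0,1/\omega]$. For a set $U$ of atoms, let
\[
C(U)=\sum_{i\in I}\min_{u\in U}c_{iu},\qquad w_l(U)=\sum_{u\in U}w_l(u)\quad(l=1,2).
\]
Let $\x(U)$ be the vector whose $j$-th component is the largest $\xi$ with $(j,\xi)\in U$, or $-\infty$ if there is none.

\begin{lemma}\label{lem:atoms}
\begin{enumerate}[a)]
\item If a $(k,\omega)$-solution exists, then some set $U^*$ of atoms has $C(U^*)\le\epsilon^p$, $w_1(U^*)\le1$ and $w_2(U^*)\le1$.
\item For every set $U$ of atoms, the vector $\x=\x(U)$ satisfies $|\supp(\x)|\le k\,w_1(U)$, $E(\x)^p=C(U)$ and $L(\x)^p\le(1+\beta)^2\omega\eta^p\,w_2(U)$.\fin
\end{enumerate}
\end{lemma}

\subsection{A Supermodular Potential}\label{sub:pot}
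Let $\mu_i$ be the minimum of $c_{iu}$ over all atoms. It is finite by Assumption~\ref{as:one}. Define
\[
r_i(U)=\min_{u\in U}c_{iu}-\mu_i,\qquad D=\epsilon^p-\sum_{i\in I}\mu_i .
\]
If $D<0$, then no $(k,\omega)$-solution exists, by Lemma~\ref{lem:atoms}. If $D=0$, we replace $D$ by any positive number smaller than all the positive differences $c_{iu}-\mu_i$. From now on, therefore, $D>0$ and
\begin{equation}\label{eq:equiv}
C(U)\le\epsilon^p\iff\sum_{i\in I}r_i(U)\le D .
\end{equation}
We cap the residuals at each of the levels $\lambda_s=2^{-s}D/\omega$, $0\le s<S$, and add up the normalized excesses:
\[
f_s(U)=\sum_{i\in I}\min\{r_i(U),\lambda_s\},\qquad \Phi(U)=\sum_{s=0}^{S-1}\frac{(f_s(U)-D)^+}{\lambda_s}.
\]

\begin{lemma}\label{lem:super}
The function $\Phi$ is nonnegative, decreasing and supermodular. Moreover, $\Phi(\emptyset)\le mS$, and $\Phi(U)=0$ whenever $C(U)\le\epsilon^p$.\fin
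\end{lemma}

The denominator in~\eqref{eq:old} appears because the excess error has to be driven all the way to zero. The next lemma lets us stop much earlier. To \emph{repair} row $i$ means to add an atom $u$ with $c_{iu}=\mu_i$.

\begin{lemma}\label{lem:repair}
Suppose that $\Phi(U)\le\omega$. Let $U'$ be obtained from $U$ by repairing the $\min\{2\omega,m\}$ rows with the largest residuals $r_i(U)$. Then $C(U')\le\epsilon^p$.\fin
\end{lemma}

\subsection{The Greedy Algorithm}\label{sub:greedy}
Algorithm~\ref{alg:main} scans the atoms repeatedly and accepts an atom when its relative gain nearly pays for its price. The price is an average of the two weights, tilted towards the budget that has been used more.

\begin{algorithm}[ht]
\caption{Greedy selection with a lateness budget}\label{alg:main}
\begin{algorithmic}[1]
\Require $\A,\bb,\epsilon,\eta,k,\omega$
\State Compute the atoms and $D$; \textbf{if} $D<0$ \textbf{then return} Infeasible
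\State $U\gets\emptyset$, \ $\theta_1\gets1$, \ $\theta_2\gets1$
\While{$\Phi(U)>\omega$}
\State $\phi\gets\Phi(U)$
\For{each atom $u\notin U$, as long as $\Phi(U)>\omega$}
\State $\pi\gets(\theta_1w_1(u)+\theta_2w_2(u))/(\theta_1+\theta_2)$
\If{$\Phi(U)-\Phi(U\cup\{u\})\ge\pi\,\Phi(U)/(1+\beta)$}
\State $U\gets U\cup\{u\}$; \ $\theta_l\gets\theta_l\,(1+\beta w_l(u))$ for $l=1,2$
\EndIf
\EndFor
\State \textbf{if} $\Phi(U)>\omega$ and $(1+\beta)\Phi(U)^2>\phi^2$ \textbf{then return} Infeasible\label{line:test}
\EndWhile
\State Form $U'$ as in Lemma~\ref{lem:repair} and \textbf{return} $\hat{\x}=\x(U')$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\epsilon,\eta\ge0$ and $1\le\omega\le k\le m$, and let $\rho$ be given by~\eqref{eq:rho}. If problem~\eqref{eq:problem} has a $(k,\omega)$-solution, then Algorithm~\ref{alg:main} returns a vector. Every vector $\hat{\x}$ that it returns satisfies
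\[
|\supp(\hat{\x})|\le\rho k,\qquad E(\hat{\x})\le\epsilon,\qquad L(\hat{\x})\le(\rho\omega)^{1/p}\eta .
\]
The algorithm uses $O(\nu\log^4m)$ operations, and $O(\nu\log^{5/2}m)$ operations if $\eta=0$.\fin
\end{theorem}

\begin{corollary}\label{cor:free}
Suppose that some $\x^*$ with $|\supp(\x^*)|\le k$ and $\ov(\x^*)\le\omega$ has $\|\bb-\A\boxplus\x^*\|_p\le\epsilon$. Then Algorithm~\ref{alg:main}, run with $\eta=\epsilon$, returns $\hat{\x}$ with
\[
|\supp(\hat{\x})|\le\rho k,\qquad\|\bb-\A\boxplus\hat{\x}\|_p\le(1+\rho\omega)^{1/p}\epsilon .
\]
With $\omega=k$, this applies to every $\x^*$ with at most $k$ finite components.\fin
\end{corollary}
\begin{proof}
Both $E(\x^*)$ and $L(\x^*)$ are at most $\epsilon$. Theorem~\ref{thm:main} gives the support bound and $E(\hat{\x})^p+L(\hat{\x})^p\le(1+\rho\omega)\epsilon^p$.
\end{proof}

In Example~\ref{ex:outlier}, the corollary bounds both the support size and the error by $(1+o(1))\ln m$.

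\begin{remark}[Unknown sparsity]
Let $k^*$ be the optimal value of~\eqref{eq:problem}. With $\omega=k$, the algorithm succeeds for every $k\in[k^*,m]$. Bisection therefore finds a successful $k\le k^*$ in $O(\log m)$ calls. For $a\ge2$, the function $k\big(\ln(m/k)+a\sqrt{1+\ln(m/k)}\big)$ is increasing on $[1,m]$. Hence the bounds of Theorem~\ref{thm:main} hold with $k=\omega=k^*$ and with $\rho$ of the asymptotic form in~\eqref{eq:rho}.
\end{remark}

\section{Optimality of the Bounds}\label{sec:hard}
The sparsity ratio cannot be lowered to $(1-\delta)\ln m$ unless $\mathrm P=\mathrm{NP}$. Indeed, for $\epsilon=\eta=0$, $\bb=\boldsymbol 0$ and $A_{ij}\in\{0,-\infty\}$, problem~\eqref{eq:problem} is set cover on $m$ elements, and Theorem~\ref{thm:known}c) in Appendix~A applies. Multiplying the two budgets by finite factors does not help, since both are zero.

The lateness bound is a product of two losses. The factor $\omega$ comes from charging the columns separately, and the factor $\rho$ comes from covering. Our second main result shows that the whole product is necessary, even for algorithms that give up sparsity and the earliness budget.

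\begin{theorem}\label{thm:hard}
Fix $\delta\in(0,1)$, and let $\omega=\omega(m)$ be a positive integer computable in time polynomial in $m$. Consider the following task. The input is $(\A,\bb,\eta)$, with $A_{ij}\in\{0,-\infty\}$ and $b_i\in\{0,1\}$. It is promised that some $\x^*$ has $E(\x^*)=0$, $L(\x^*)\le\eta$ and $\ov(\x^*)\le\omega$. The goal is to find a vector $\x$, of arbitrary support, with
\begin{equation}\label{eq:task}
\|\bb-\A\boxplus\x\|_p^p\le(1-\delta)\,\omega\,(\ln m)\,\eta^p .
\end{equation}
\begin{enumerate}[i)]
\item If $\omega\le(\ln m)^\kappa$ for a constant $\kappa>0$ and all large $m$, the task is NP-hard.
\item If $\omega\le\exp((\ln m)^\kappa)$ for a constant $\kappa\in(0,1)$ and all large $m$, the task has no polynomial-time algorithm unless every problem in NP can be solved in quasi-polynomial time.\fin
\end{enumerate}
\end{theorem}

On the same inputs, Theorem~\ref{thm:main} with $\epsilon=0$ and $k=m$ (see Remark~\ref{rem:k}) achieves~\eqref{eq:task} with $1+o(1)$ in place of $1-\delta$. The two theorems thus determine the threshold throughout these ranges of $\omega$.

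The reduction starts from label cover and has one column for each label of each left vertex. If there is a perfect labeling, one column per vertex suffices, and most late rows are shared by up to $\omega$ of these columns. If every labeling is poor, about $\ln m$ columns per vertex are needed. In addition, these columns can hardly ever share a late row, because sharing would yield a good labeling.

\section{Conclusion}\label{sec:concl}
Sparse max-plus approximation does not need the lateness constraint. With an arbitrary lateness budget, a nearly linear-time algorithm attains the sparsity ratio $(1+o(1))\ln m$ and meets the earliness budget exactly. The lateness grows by a factor of at most $((1+o(1))\,\omega\ln m)^{1/p}$, and this factor is optimal in the ranges of Theorem~\ref{thm:hard}. Our lower bound does not cover overlaps that are polynomial in $m$, and we have not optimized the second-order term in~\eqref{eq:rho}. It would also be useful to find structured matrices, such as those of convex regression, for which the dependence on the overlap can be avoided.

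\section*{Appendix A: Previous Results}
A \emph{label cover} instance consists of a bipartite multigraph without isolated vertices, with edge set $\mathcal E$, an alphabet $\Sigma$, and a possibly partial map $\psi_e:\Sigma\to\Sigma$ for each edge $e$. A labeling of the vertices \emph{satisfies} $e$ if $\psi_e$ sends the label of the left endpoint to the label of the right endpoint. The \emph{value} of the instance is the largest fraction of edges satisfied by a labeling. Its size is denoted by $N$, so $|\mathcal E|,|\Sigma|\le N$.

\begin{theorem}\label{thm:known}
\begin{enumerate}[a)]
\item (\citealp{MR10}; \citealp[Corollary~1.4]{DS14}.) For every $\kappa>0$, it is NP-hard to distinguish label cover instances of value $1$ from those of value at most $(\ln N)^{-\kappa}$.
\item (\citealp{ALMSS98}; \citealp{Raz98}.) For every $\kappa\in(0,1)$, distinguishing value $1$ from value at most $\exp(-(\ln N)^\kappa)$ is NP-hard under deterministic quasi-polynomial-time reductions.
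\item (\citealp[Corollary~1.5]{DS14}.) For every $\delta>0$, it is NP-hard to approximate set cover on $m$ elements within $(1-\delta)\ln m$.\fin
\end{enumerate}
\end{theorem}

The next result provides the anti-universal sets of \citet{NSS95}, which \citet{Fei98} calls partition systems.
\begin{theorem}[\citealp{NSS95}]\label{thm:nss}
Fix an integer $d\ge2$. For $h\le N$ there is a family $\mathcal Z$ of at most $(\frac d{d-1})^hh^{O(\log h)}\log N$ maps $\{1,\dots,N\}\to\{1,\dots,d\}$ with the following property. For every $P\subseteq\{1,\dots,N\}$ with $|P|\le h$ and every $\chi:P\to\{1,\dots,d\}$, some $z\in\mathcal Z$ has $z(\sigma)\ne\chi(\sigma)$ for all $\sigma\in P$. The family can be constructed deterministically, in time polynomial in $N$ and in this size bound.\fin
\end{theorem}

\section*{Appendix B: Proofs}
\subsection*{Proof of Lemma~\ref{lem:atoms}}
a) Let $\x^*$ be a $(k,\omega)$-solution. The overshoot of a row is the largest overshoot of a single column in that row, and at most $\omega$ columns overshoot it. Hence
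\begin{equation}\label{eq:charge}
g_j(x_j^*)\le\eta^p\ \text{ for }j\in\supp(\x^*),\qquad\sum_{j\in\supp(\x^*)}g_j(x_j^*)\le\omega\eta^p .
\end{equation}
A row attaining the minimum in~\eqref{eq:principal} shows that $x_j^*\le\bar x_j+\eta$.

For every $j\in\supp(\x^*)$ we choose an atom $(j,\xi_j)$ with $\xi_j\ge x_j^*$. The set $U^*$ of these atoms then has $C(U^*)\le E(\x^*)^p\le\epsilon^p$ and $w_1(U^*)\le1$. If $\eta=0$, we take $\xi_j=\bar x_j$ and are done.

Let $\eta>0$, and let $\xi'$ be the smallest point of $\Xi_j$ with $\xi'\ge x_j^*$. On $[\bar x_j,\bar x_j+\eta]$ we have $(A_{ij}+\xi-b_i)^+\le\eta$ for all $i$, so $g_j$ has Lipschitz constant $pm\eta^{p-1}$ there. Consequently
\[
g_j(\xi')\le g_j(x_j^*)+pm\eta^p/Q=g_j(x_j^*)+\tau_0 .
\]
This also holds if $x_j^*<\bar x_j$, since then $g_j(\xi')=0$. Let $s\ge0$ be the least integer with $\tau_s\ge g_j(x_j^*)+\tau_0$. By~\eqref{eq:charge},
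\[
\tau_s\le(1+\beta)\big(g_j(x_j^*)+\tau_0\big)\le(1+\beta)^2\eta^p,
\]
so $s$ is admissible. Its atom $(j,\xi_j)$ has $\xi_j\ge\xi'\ge x_j^*$ and $g_j(\xi_j)\le\tau_s$. Summing over the support gives
\[
\sum_{j\in\supp(\x^*)}g_j(\xi_j)\le(1+\beta)(\omega+\beta)\eta^p\le(1+\beta)^2\omega\eta^p,
\]
that is, $w_2(U^*)\le1$.

b) We have $|\supp(\x)|\le|U|=k\,w_1(U)$ and $[\A\boxplus\x]_i=\max_{(j,\xi)\in U}(A_{ij}+\xi)$. The latter identity gives $E(\x)^p=C(U)$. Bounding a maximum of nonnegative terms by their sum, it also gives $L(\x)^p\le\sum_{(j,\xi)\in U}g_j(\xi)=(1+\beta)^2\omega\eta^pw_2(U)$.\qed

\subsection*{Proof of Lemma~\ref{lem:super}}
Adding an atom $u$ to $U$ lowers $f_s$ by
\begin{equation}\label{eq:gain}
\sum_{i\in I}\big(\min\{r_i(U),\lambda_s\}-(c_{iu}-\mu_i)\big)^+ .
\end{equation}
It lowers $(f_s-D)^+$ by the minimum of~\eqref{eq:gain} and $(f_s(U)-D)^+$. Both quantities are nonnegative and do not increase when $U$ grows. Thus each term of $\Phi$ is nonnegative, decreasing and supermodular. Each term is at most $m$, because $f_s\le m\lambda_s$. Finally, if $C(U)\le\epsilon^p$, then~\eqref{eq:equiv} gives $f_s(U)\le D$ for every $s$.\qed

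\subsection*{Proof of Lemma~\ref{lem:repair}}
Repaired rows have residual zero. By~\eqref{eq:equiv}, it suffices to prove $\sum_{i\in I'}r_i(U)\le D$, where $I'$ is the set of unrepaired rows. We may assume $I'\ne\emptyset$. Let $r=\max_{i\in I'}r_i(U)$. Each of the $2\omega$ repaired rows has $r_i(U)\ge r$. The hypothesis $\Phi(U)\le\omega$ implies
\begin{equation}\label{eq:scales}
f_s(U)\le D+\omega\lambda_s,\qquad s=0,\dots,S-1 .
\end{equation}
If $r\ge\lambda_0$, then $f_0(U)\ge(2\omega+1)\lambda_0>D+\omega\lambda_0$, contradicting~\eqref{eq:scales}. If $r\le D/m$, the claim is immediate.

In the remaining case, choose the integer $s\ge0$ with $2^{-s-1}\lambda_0<r\le2^{-s}\lambda_0$. Since $r>D/m$, we have $2^s<m/\omega$, so $s\le S-1$. The rows of $I'$ are unaffected by the cap $\lambda_s$, and every repaired row contributes at least $r>\lambda_s/2$ to $f_s(U)$. Therefore, by~\eqref{eq:scales},
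\[
\sum_{i\in I'}r_i(U)\le f_s(U)-2\omega\cdot\frac{\lambda_s}2\le D .\tag*{\qedsymbol}
\]

\subsection*{Proof of Theorem~\ref{thm:main}}
Write $\Theta=\theta_1+\theta_2$. Accepting an atom of price $\pi$ multiplies $\Phi$ by at most $e^{-\pi/(1+\beta)}$, and it multiplies $\Theta$ by $1+\beta\pi\le e^{\beta\pi}$. Since $\beta\le1/(1+\beta)$, the product $\Theta\Phi$ never increases.

\medskip\noindent\emph{Existence of an output.}
Suppose that a $(k,\omega)$-solution exists, and let $U^*$ be given by Lemma~\ref{lem:atoms}a). Then the first line does not return Infeasible. Consider a pass of the inner loop that starts with $(U_0,\Theta_0)$ and ends with $(U_1,\Theta_1)$, where $\Phi(U_1)>\omega$.

Every $u\in U^*\setminus U_1$ was examined and rejected in this pass, at some price $\pi_u$. The multipliers only grow, so $\pi_u\le(\theta_1w_1(u)+\theta_2w_2(u))/\Theta_0$, with $\theta_1,\theta_2$ taken at the end of the pass. As $w_1(U^*),w_2(U^*)\le1$, these prices sum to at most $\Theta_1/\Theta_0$. By the rejection rule and Lemma~\ref{lem:super},
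\[
\Phi(U_1)-\Phi(U_1\cup\{u\})\le\frac{\pi_u\,\Phi(U_0)}{1+\beta}.
\]
Since $\Phi(U_1\cup U^*)=0$, supermodularity and the monotonicity of $\Theta\Phi$ give
\[
\Phi(U_1)\le\sum_{u\in U^*\setminus U_1}\big(\Phi(U_1)-\Phi(U_1\cup\{u\})\big)
\le\frac{\Theta_1}{\Theta_0}\cdot\frac{\Phi(U_0)}{1+\beta}
\le\frac{\Phi(U_0)^2}{(1+\beta)\Phi(U_1)} .
\]
Hence line~\ref{line:test} does not return Infeasible either.

\medskip\noindent\emph{Quality of the output.}
Let $U$ be the set at the end of the outer loop. The potential starts at no more than $mS$, and it exceeds $\omega$ just before each acceptance. The prices of all accepted atoms except the last therefore sum to at most $(1+\beta)\ln(mS/\omega)$. The last price is at most $1$, so the total is at most $(1+\beta)G$. Using $(1+\beta)^w\le1+\beta w$ for $w\in[0,1]$, we obtain
\[
(1+\beta)^{w_l(U)}\le\theta_l\le\Theta\le2e^{\beta(1+\beta)G},\qquad l=1,2 .
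\]
Because $\ln(1+\beta)\ge\beta/(1+\beta)$, this implies $w_l(U)\le(1+\beta)^2(G+\beta^{-1})$. The repair adds at most $2\omega$ atoms, each with weights at most $1/\omega$. Thus
\[
w_l(U')\le(1+\beta)^2(G+\beta^{-1}+2)=\rho/(1+\beta)^2 .
\]
Lemma~\ref{lem:repair} gives $C(U')\le\epsilon^p$, and the three bounds follow from Lemma~\ref{lem:atoms}b).

\medskip\noindent\emph{Running time.}
The quantities $S$, $G$ and $\beta^{-2}$ are $O(\log m)$. There are $O(\beta^{-1}\log m)$ admissible values of $s$. Each atom is found by bisection on $\Xi_j$, with $O(\log m)$ evaluations of the nondecreasing function $g_j$. An evaluation reads only the finite entries of column $j$.

We store the values $r_i(U)$ and $f_s(U)$. By~\eqref{eq:gain}, examining or accepting an atom takes $O(S)$ operations per finite entry of its column. Hence the preprocessing, each pass and the repair all take $O(\nu\beta^{-1}\log^2m)$ operations. By line~\ref{line:test}, every pass except the last divides $\Phi$ by at least $\sqrt{1+\beta}$ and leaves it above $\omega$. There are therefore $O(G/\beta)$ passes, and the total is $O(\nu\log^4m)$. If $\eta=0$, each column has one atom, a pass takes $O(\nu S)$ operations, and the total is $O(\nu\log^{5/2}m)$.\qed

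\subsection*{Proof of Theorem~\ref{thm:hard}}
Fix an integer $d\ge4$ so large that
\begin{equation}\label{eq:d}
(1-\delta)(1+2/d)(1-1/d)^{-p}\le1-3/d .
\end{equation}
Take a label cover instance of size $N$, with $\Sigma\subseteq\{1,\dots,N\}$, and let $v(e)$ denote the left endpoint of the edge $e$. We may assume that $N$ is large; all $o(1)$ terms refer to $N\to\infty$. Set
\[
m=N^{d^3},\qquad\omega=\omega(m),\qquad h=\lceil(d-2)\ln m\rceil .
\]
In both cases of the theorem, $\omega\le N$. In case i) we have $(\omega\ln m)^5\le(\ln N)^{5\kappa+6}$. In case ii) we have $(\omega\ln m)^5\le\exp((\ln N)^{(1+\kappa)/2})$. By Theorem~\ref{thm:known}, it is enough to show that an algorithm for the task distinguishes, in time polynomial in $N$, value $1$ from value at most $(\omega\ln m)^{-5}$.

\medskip\noindent\emph{Construction.}
Let $\mathcal Z$ be the family of Theorem~\ref{thm:nss}. Since $\frac d{d-1}\le e^{1/(d-1)}$ and $h=O(\log N)$,
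\[
|\mathcal Z|\le N\,m^{1-1/(d-1)}\le m\,N^{1-d^2}.
\]
Choose a prime $q\in[N^2,2N^2]$. A \emph{test} is a triple $t=(e,\alpha,\alpha')$ with $e\in\mathcal E$ and $\alpha,\alpha'\in\{0,\dots,q-1\}$. The number of tests is $T=|\mathcal E|q^2\le4N^5$. Number the edges at each right vertex $y$ from $0$ to $\deg(y)-1$. If $y$ is the right endpoint of $e$, let $t_s$ be the edge at $y$ with number
\[
\big((\alpha+s\alpha')\bmod q\big)\bmod\deg(y),\qquad s=1,\dots,\omega .
\]

There is a column $(v,a)$ for every left vertex $v$ and every $a\in\Sigma$. We describe $\A$ by saying which columns \emph{meet} each row. Those entries are $0$, and all others are $-\infty$.
\begin{enumerate}[a)]
\item \emph{Covering rows}, with $b_i=1$. For each sequence $e_1,\dots,e_d$ of edges with a common right endpoint (repetitions allowed) and each $z\in\mathcal Z$, create $N^7$ identical rows. Column $(v,a)$ meets them if, for some $s$, $v=v(e_s)$ and $z(\psi_{e_s}(a))=s$.
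\item \emph{Shared rows}, with $b_i=0$. Create a row $(t,\sigma)$ for each test $t$ and each $\sigma\in\Sigma$. Column $(v,a)$ meets it if, for some $s$, $v=v(t_s)$ and $\psi_{t_s}(a)=\sigma$.
\item \emph{Private rows}, with $b_i=0$. For each $(v,a)$, create $\deg(v)\lfloor q^2/d\rfloor$ rows that are met by $(v,a)$ and by no other pair.
\end{enumerate}
So far there are at most $mN^{d+8-d^2}+2TN\le m$ rows. Pad to exactly $m$ rows, using rows with $b_i=0$ that no pair $(v,a)$ meets. Finally, add a \emph{base column} that meets exactly the rows with $b_i=0$.

If some covering row is met by no column, the completeness argument below shows that the value is less than $1$, and we answer accordingly. Otherwise Assumption~\ref{as:one} holds. Put $\eta=\lceil((1+1/d)T)^{1/p}\rceil$. For large $N$,
\[
(1+1/d)T\le\eta^p\le(1+2/d)T .
\]
The construction takes time polynomial in $N$.

\medskip\noindent\emph{Completeness.}
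Suppose that a labeling satisfies every edge, and let $a_v$ be the label of the left vertex $v$. Let $\x^*$ equal $1$ on the columns $(v,a_v)$, $0$ on the base column, and $-\infty$ elsewhere.

Consider a covering row whose right vertex has label $\sigma$, and let $s=z(\sigma)$. The column $(v(e_s),a_{v(e_s)})$ meets this row, so its value is exactly $1$. Together with the base column, this gives $E(\x^*)=0$. The late rows are one shared row per test and at most $T/d$ private rows. Each of them is late by $1$ and is overshot by at most $\omega$ columns. Hence $L(\x^*)\le\eta$ and $\ov(\x^*)\le\omega$, so the promise holds.

\medskip\noindent\emph{Soundness.}
Suppose that the value is at most $(\omega\ln m)^{-5}$ and that some $\x$ satisfies~\eqref{eq:task}. We derive a contradiction. Call $(v,a)$ \emph{selected} if $x_{(v,a)}>1-1/d$, and let $\mathcal L_v$ be the set of labels $a$ for which $(v,a)$ is selected.

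A covering row met by no selected column would contribute, with its copies, at least $N^7d^{-p}$ to the left side of~\eqref{eq:task}. The right side is at most $8N^6\ln m$, which is smaller. So every covering row is met by a selected column.

Let $R$ be the number of shared and private rows met by selected columns. Each contributes at least $(1-1/d)^p$ to the left side of~\eqref{eq:task}. By~\eqref{eq:d},
\begin{equation}\label{eq:Rupper}
R\le(1-3/d)\,\omega T\ln m .
\end{equation}
In what follows, $y$ is a random right vertex, chosen with probability proportional to its degree. Given $y$, the edges $e,e',e_1,\dots,e_d$ are independent and uniform among the edges at $y$. Each of them is then uniform in $\mathcal E$.

First, we show that few lists are long. Counting private rows gives $R\ge\frac T{2d}\,\Ex|\mathcal L_{v(e)}|$, so $\Ex|\mathcal L_{v(e)}|\le2d\omega\ln m$. Put $H=\omega(\ln m)^2$, and call $e$ \emph{long} if $|\mathcal L_{v(e)}|>H$. By Markov's inequality,
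\begin{equation}\label{eq:long}
\Pr[e\text{ is long}]\le2d/\ln m=o(1).
\end{equation}
Define $P_e=\emptyset$ if $e$ is long, and $P_e=\psi_e(\mathcal L_{v(e)})$ otherwise.

Second, we show that these sets rarely intersect. Label each left vertex $v$ with a uniform element of $\mathcal L_v$. Independently, at each right vertex, pick a uniform incident edge $e'$ and use a uniform element of $P_{e'}$ as the label. Use an arbitrary label whenever a set is empty. Given $e'$, an edge $e$ at the same right vertex is satisfied with probability at least $|P_e\cap P_{e'}|/H^2$. The expected fraction of satisfied edges is at most the value of the instance. Therefore
\begin{equation}\label{eq:pair}
\Ex|P_e\cap P_{e'}|\le H^2(\omega\ln m)^{-5}\le\frac1{\omega\ln m}.
\end{equation}

Third, we show that these sets are large on average. Since $d$ is constant, \eqref{eq:long} and~\eqref{eq:pair} imply that, with probability $1-o(1)$, none of $e_1,\dots,e_d$ is long and $P_{e_1},\dots,P_{e_d}$ are pairwise disjoint. In that event $\sum_s|P_{e_s}|>h$. Otherwise, Theorem~\ref{thm:nss} would give $z\in\mathcal Z$ with $z(\sigma)\ne s$ for all $s$ and all $\sigma\in P_{e_s}$, and no selected column would meet the covering rows of $(e_1,\dots,e_d,z)$. Taking expectations,
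\begin{equation}\label{eq:large}
\Ex|P_e|\ge(1-o(1))\,h/d\ge(1-2/d-o(1))\ln m .
\end{equation}

Finally, we count the shared rows. Let $t$ be a uniform test. Its right vertex has the same distribution as $y$. Given this vertex, the edges $t_1,\dots,t_\omega$ are pairwise independent, because $q$ is prime and $\omega<q$. Since $\deg(y)\le N$ and $q\ge N^2$, each $t_s$ equals any given edge at $y$ with probability between $(1-1/N)/\deg(y)$ and $(1+1/N)/\deg(y)$. The row $(t,\sigma)$ is met by a selected column for every $\sigma\in\bigcup_sP_{t_s}$. By the Bonferroni inequality, \eqref{eq:pair} and~\eqref{eq:large},
\begin{align*}
\frac RT\ \ge\ \Ex\Big|\bigcup_{s=1}^{\omega}P_{t_s}\Big|
&\ge\omega\Big(1-\frac1N\Big)\Ex|P_e|-\binom\omega2\Big(1+\frac1N\Big)^2\Ex|P_e\cap P_{e'}|\\
&\ge(1-2/d-o(1))\,\omega\ln m .
\end{align*}
For large $N$ this contradicts~\eqref{eq:Rupper}.

Thus the promise holds when the value is $1$, and no vector satisfies~\eqref{eq:task} when the value is at most $(\omega\ln m)^{-5}$. Running an algorithm for the task up to its polynomial time bound, and checking~\eqref{eq:task} on its output, distinguishes the two cases.\qed

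\end{document}
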